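# Due Date Scheduling by Pricing Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit two online single-processor preemptive scheduling problems of Bansal, Chan and Pruhs, in which each job must be quoted a due date when it arrives. In the first problem, each job has a non-increasing profit function, and the scheduler may miss a due date at the cost of that job's profit. Bansal, Chan and Pruhs proved that this problem has a $(1+\epsilon)$-speed $O(1+1/\epsilon^2)$-competitive algorithm. We give a much shorter proof, using a different algorithm, and obtain the ratio $4+4/\epsilon$ for every $\epsilon>0$. The algorithm puts a price on each moment of time, lets an arriving job reserve the time that suits it at these prices, and always honors the newest reservation. The analysis consists of one exchange of summation and one weak duality inequality.

In the second problem, every due date must be met, and the objective is weighted quoted lead time. We give a short self-contained proof that a variant of their algorithm is $(1+\epsilon)$-speed $\frac{2(\lceil\log k\rceil+1)}{\epsilon}$-competitive, where $k$ is a known bound on the ratio between job densities.

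**Keywords** Online algorithms · Scheduling · Due dates · Resource augmentation · Pricing

## 1 Introduction

Consider a print shop that gives each customer a delivery date at the counter and charges more for earlier dates. An afternoon promised to one customer may later be wanted by another who would pay far more. The shop could settle such conflicts by keeping a priority order among its jobs. It could instead make the afternoon more expensive each time it is booked, and give it to whoever booked it last. In this paper we show that the second policy has a good worst-case guarantee, and that this guarantee is easy to prove.

We use the framework of Bansal, Chan and Pruhs [3]. Jobs $J_1,\dots,J_n$, numbered in order of arrival, are presented online to a single processor. Job $J_i$ has release time $r_i$ and work $w_i>0$. At time $r_i$ the scheduler learns everything about $J_i$ and must fix its due date $d_i$. Jobs may be preempted and later resumed, and the processor may be time-shared.

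An algorithm is *$s$-speed $c$-competitive* [9] if, with a processor of speed $s$, its objective value is always within a factor $c$ of that of an offline adversary with a unit-speed processor. As usual, running time is not restricted. We write $|I|$ for the total length of a set $I$ of times. Logarithms are base 2.

**Arbitrary Profit Functions** Here each job comes with a non-increasing function $p_i:[r_i,\infty)\to[0,\infty)$. In the *unreliable* model the scheduler earns $p_i(d_i)$ if it finishes $J_i$ by $d_i$, and nothing otherwise. It may reject a job by quoting $d_i=\infty$. The main result on this problem in [3] (Theorem 10 there) is an algorithm INT that is $(1+2\delta)$-speed $(6+\frac{12}{\delta}+\frac{8}{\delta^2})$-competitive for every $\delta>0$.

In Sect. 2 we give an algorithm PRICE that is $(1+\epsilon)$-speed $(4+\frac4\epsilon)$-competitive in this model for every $\epsilon>0$. With $\epsilon=2\delta$ the ratio is $4+\frac2\delta$, so we obtain the guarantee of [3] for every $\delta$. We also obtain the linear dependence on $1/\epsilon$ announced in the abstract of [3], where the bound actually proved is quadratic.

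From INT we keep the idea that an arriving job receives a fixed set of time intervals, somewhat longer than it needs, which may overlap those of other jobs. We change how the intervals are chosen and how overlaps are resolved. The analysis of INT uses a geometric separation between the densities of overlapping jobs, a credit transfer scheme, a split of the adversary's jobs according to their due dates, an interval covering argument, and a summation over density levels. PRICE needs none of these steps.

**Quoted Lead Time** Here each job has a weight $c_i>0$, every due date must be met, and the goal is to minimize $\sum c_i(d_i-r_i)$. Let $k$ be a bound, known to the algorithm, on the ratio between any two densities $c_i/w_i$. The other main upper bound of [3] (Theorem 3 there, where $k\ge2$ is implicit) is a $(1+\epsilon)$-speed algorithm BIT with ratio $\frac{4\log k}{\epsilon}(1+\frac\epsilon2)(1+\frac2\epsilon)$, improved to $\frac{16\log k}{\epsilon}$ for $\epsilon\ge2$. The proof relies on a resource augmentation theorem for weighted flow time [5].

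In Sect. 3 we avoid that theorem and obtain the ratio $\frac{2(\lceil\log k\rceil+1)}{\epsilon}$ for a variant of BIT. For $k\ge2$ this is at most $\frac{6\log k}{\epsilon}$, which is below both bounds of [3] for every $\epsilon>0$. We do not revisit the lower bounds of [3].

**Related Previous Work** The closest work is [3]. Im and Moseley [8] gave a $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive algorithm for general profit functions of the completion time on unrelated machines, against a non-migratory adversary.

Most other work concerns the special case where each job has one value and one deadline. Kalyanasundaram and Pruhs [9] obtained a constant ratio there with speed $1+\epsilon$. Suppose that, instead of extra speed, each job has a window at least $1+\epsilon$ times its length. Under this assumption Lucier et al. [11] and Azar et al. [1] analyzed density threshold algorithms by dual fitting, and Eberle [6] obtained the optimal ratio $O(1/\epsilon)$. These algorithms do not have to choose due dates.

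The ingredients of our proof are familiar. Bounding the optimum by one term per job plus an integral over time is weak duality, as in [1, 11]. Placing an arriving job in the cheapest available time appears in primal-dual algorithms for speed scaling [12]. Accepting a newcomer only if it is worth twice what it displaces is the rule used for streaming matching by Feigenbaum et al. [7], and similar rules are used for allocation with cancellations [2]. Subtracting the cost of conflicts from a profit recalls the local ratio technique [4].

What we add is the observation that, with extra speed, displacement can be paid for linearly, per unit of overlap. The same payment then both selects the due date and covers the jobs that fail. We are not aware of an earlier proof along these lines. Section 3 combines BIT with the known mean busy time bound [10], which we reprove.

## 2 Profit Maximization

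Throughout this section we work in the unreliable model. We fix $\epsilon>0$ and let $\beta=1+\frac1\epsilon$.

### 2.1 The Algorithm PRICE and Its Analysis

We begin with the intuition. A job that reserves $w_i$ units of time on a processor of speed $1+\epsilon$ can lose a $1/\beta$ fraction of this time and still finish. So if each unit of time taken from the job is compensated at $\beta$ times its profit per unit of work, then the job is fully compensated by the time it fails. PRICE charges newcomers twice this rate, so that compensation uses up at most half of the profit booked. The prices are only bookkeeping inside the algorithm.

Each accepted job $J_i$ receives a due date $d_i$ and a *reservation* $I_i\subseteq[r_i,d_i)$ with $|I_i|=w_i$. Reservations may overlap and are never changed. We write $p_i=p_i(d_i)$ and $u_i=p_i/w_i$. For a rejected job we set $I_i=\emptyset$ and $p_i=u_i=0$.

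**Setting Due Dates** When $J_j$ arrives, the *price* of time $t$ is
$$
y_j(t)=2\beta\sum_{i<j\,:\ t\in I_i}u_i .
$$
An *offer* for $J_j$ is a pair $(d,I)$, where $d$ is a finite due date and $I\subseteq[r_j,d)$ is a measurable set with $|I|=w_j$. Its *gain* is
$$
p_j(d)-\int_I y_j(t)\,dt .
$$
If no offer has positive gain, PRICE rejects $J_j$ and sets $g_j=0$. Otherwise it takes as $(d_j,I_j)$ an offer whose gain $g_j$ is at least half the supremum of all gains. This supremum is at most $p_j(r_j)$, so such an offer exists. (A best offer may be used whenever there is one. We allow the factor of two because $p_j$ may be discontinuous.)

For a given $d$, the best set $I$ consists of the cheapest $w_j$ units of time in $[r_j,d)$. We always use this set, preferring earlier times in case of ties. By induction, the prices are step functions and the reservations are finite unions of intervals.

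**Executing Jobs** At time $t$, PRICE gives its processor, of speed $1+\epsilon$, to the job of largest index whose reservation contains $t$. It idles if there is no such job or if that job is finished. This rule is online, since $t\in I_j$ implies $r_j\le t$.

The following is immediate from the way due dates are set.

**Observation 1** *For every job $J_j$, we have $g_j=p_j-\int_{I_j}y_j(t)\,dt\ge0$, and every offer for $J_j$ has gain at most $2g_j$.*

Let $P=\sum_j p_j$ be the total profit booked, and let $G=\sum_j g_j$ be the total gain. Let $\mathit{Alg}$ and $\mathit{Opt}$ be the profits earned by PRICE and by the adversary. We bound both in terms of $P$ and $G$, starting with PRICE.

**Lemma 1** $\mathit{Alg}\ge\frac12(P+G)$.

*Proof* Let $x_i=\sum_{j>i}|I_i\cap I_j|$. An accepted job $J_i$ is given the processor for at least $w_i-x_i$ units of time before $d_i$. Since $(1+\epsilon)(1-\frac1\beta)=1$, it meets its due date if $x_i\le w_i/\beta$. If instead $x_i>w_i/\beta$, then $p_i-\beta u_ix_i\le0$. In both cases PRICE earns at least $p_i-\beta u_ix_i$ from $J_i$, and this also holds for rejected jobs. Summing over the jobs and exchanging the order of summation,
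$$
\mathit{Alg}\ \ge\ P-\sum_j\beta\sum_{i<j}u_i\,|I_i\cap I_j|
\ =\ P-\frac12\sum_j\int_{I_j}y_j(t)\,dt
\ =\ P-\frac12(P-G). \qquad\square
$$

We now turn to the adversary.

**Lemma 2** $\mathit{Opt}\le 2G+2\beta P$.

*Proof* Let $y(t)=2\beta\sum_{i:\,t\in I_i}u_i$ be the final price. Then $0\le y_j\le y$ for all $j$, and $\int y(t)\,dt=2\beta\sum_iu_iw_i=2\beta P$.

Suppose that the adversary finishes $J_j$ by its due date $d_j^*$, running it during the set of times $I_j^*$. (We may assume that the adversary does not time-share, since it can run the jobs that it finishes by Earliest Deadline First.) Then $(d_j^*,I_j^*)$ is an offer for $J_j$, so Observation 1 gives
$$
p_j(d_j^*)\ \le\ 2g_j+\int_{I_j^*}y(t)\,dt .
$$
The sets $I_j^*$ are disjoint and all the $g_j$ are non-negative. Summing over the jobs that the adversary finishes on time gives the lemma. □

**Theorem 3** *For every $\epsilon>0$,* PRICE *is $(1+\epsilon)$-speed $(4+\frac4\epsilon)$-competitive for profit maximization in the unreliable model.*

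*Proof* Since $\beta\ge1$ and $G\ge 0$, Lemmas 2 and 1 give $\mathit{Opt}\le2\beta(P+G)\le4\beta\cdot\mathit{Alg}$. □

### 2.2 Unrelated Machines

The proof does not depend on there being only one processor. Suppose that $J_j$ has work $w_{j\mu}$ on machine $\mu$, and that each job must run on a single machine. Give each machine its own prices. An offer now names a machine $\mu$, a due date $d$, and $w_{j\mu}$ units of time in $[r_j,d)$ on $\mu$. Each machine honors its own newest reservation.

**Corollary 4** *For every $\epsilon>0$, this algorithm is $(1+\epsilon)$-speed $(4+\frac4\epsilon)$-competitive on unrelated machines in the unreliable model, against a non-migratory adversary.*

*Proof* Regard reservations and the sets $I_j^*$ as subsets of the disjoint union of the machines' time lines. For an accepted job, let $w_i$ be its work on the machine chosen for it. Observation 1 and the proofs of Lemmas 1 and 2 then apply unchanged. □

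## 3 Minimizing Weighted Quoted Lead Time

This section is independent of Sect. 2. Recall that every due date must now be met, and that the objective is $\sum c_i(d_i-r_i)$.

### 3.1 The Algorithm and Its Analysis

The algorithm BIT of [3] spends half of its extra speed on Highest Density First (HDF), in order to make HDF competitive for weighted flow time. This is not necessary. A quote depends only on the backlog of the job's own density class, and unit-speed HDF already keeps these backlogs small enough.

Round each density $c_i/w_i$ up to the nearest power of two, $\rho_i$, so that $c_i\le\rho_iw_i\le2c_i$. Jobs with the same $\rho_i$ form a *class*. There are at most $m=\lceil\log k\rceil+1$ classes. The algorithm simulates HDF on a unit-speed processor, using the rounded densities and serving each class in order of arrival.

**Setting Due Dates** Let $q_i$ be the unfinished work in the class of $J_i$ in the simulation, just after $J_i$ is added. This includes $w_i$. Set $d_i=r_i+\frac m\epsilon\,q_i$.

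**Executing Jobs** Each class is served in order of arrival. It is given speed $\epsilon/m$ at all times, and an additional speed of 1 whenever the simulation is working on that class. The total speed is at most $1+\epsilon$.

**Observation 2** *Every job is finished by its due date.*

*Proof* A class has the same arrivals in the real schedule as in the simulation. Whenever it has work in the real schedule, it is served at least as fast as in the simulation. So its real backlog never exceeds its simulated backlog. Hence $J_i$ is finished once its class has received $q_i$ units of service after $r_i$, which takes time at most $\frac m\epsilon q_i$. □

Let $f_i^*$ be the flow time (completion time minus release time) of $J_i$ in the adversary's schedule.

**Lemma 5** $\sum_i\rho_iw_iq_i\le\sum_i\rho_iw_if_i^*$.

*Proof* For $t\ge r_i$, let $w_i(t)$ and $w_i^*(t)$ be the remaining work of $J_i$ in the simulation and in the adversary's schedule. Let both be zero for $t<r_i$.

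Fix $\theta>0$. HDF works on the jobs with $\rho_i>\theta$ whenever one of them is available. Thus $\sum_{\rho_i>\theta}w_i(t)\le\sum_{\rho_i>\theta}w_i^*(t)$ at every time $t$. Integrating over $\theta$ and then over $t$,
$$
\sum_i\rho_i\int w_i(t)\,dt\ \le\ \sum_i\rho_i\int w_i^*(t)\,dt. \tag{1}
$$
In the simulation, $J_i$ waits for at least $q_i-w_i$ units of time, and then its remaining work falls at rate at most 1. In the adversary's schedule, $w_i^*(t)\le\min\{w_i,\ r_i+f_i^*-t\}$ until $J_i$ finishes. Therefore
$$
\int w_i(t)\,dt\ \ge\ w_iq_i-\frac{w_i^2}{2}
\qquad\text{and}\qquad
\int w_i^*(t)\,dt\ \le\ w_if_i^*-\frac{w_i^2}{2}.
$$
Substituting these bounds into (1) and cancelling the quadratic terms gives the lemma. □

**Theorem 6** *For every $\epsilon>0$, given a bound $k$ on the ratio between job densities, the algorithm above is $(1+\epsilon)$-speed $\frac{2(\lceil\log k\rceil+1)}{\epsilon}$-competitive for weighted quoted lead time.*

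*Proof* The schedule is feasible by Observation 2. By Lemma 5 and the rounding,
$$
\sum_ic_i(d_i-r_i)\ \le\ \frac m\epsilon\sum_i\rho_iw_iq_i\ \le\ \frac m\epsilon\sum_i\rho_iw_if_i^*\ \le\ \frac{2m}\epsilon\sum_ic_if_i^* .
$$
The adversary also meets its due dates, so its quoted lead time for $J_i$ is at least $f_i^*$. □

## 4 Conclusions

Both upper bounds of [3] have short direct proofs, and in both cases the shorter proof saves a factor of order $1/\epsilon$ for small $\epsilon$. For profit maximization, one price function replaces all comparisons between the densities of individual jobs. We do not know whether the ratio $4+4/\epsilon$ is the best possible. It would also be interesting to see whether pricing time helps when a missed due date carries a penalty beyond the lost profit.

## References

1. Azar, Y., Kalp-Shaltiel, I., Lucier, B., Menache, I., Naor, J., Yaniv, J.: Truthful online scheduling with commitments. In: ACM Conference on Economics and Computation (2015). arXiv:1507.00773
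2. Babaioff, M., Hartline, J.D., Kleinberg, R.D.: Selling ad campaigns: online algorithms with cancellations. In: ACM Conference on Electronic Commerce (2009)
3. Bansal, N., Chan, H.-L., Pruhs, K.: Competitive algorithms for due date scheduling. Algorithmica **59**, 569–582 (2011)
4. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM **48**(5), 1069–1090 (2001)
5. Becchetti, L., Leonardi, S., Marchetti-Spaccamela, A., Pruhs, K.: Online weighted flow time and deadline scheduling. J. Discrete Algorithms **4**(3), 339–352 (2006)
6. Eberle, F.: $O(1/\varepsilon)$ is the answer in online weighted throughput maximization. In: Symposium on Theoretical Aspects of Computer Science (2024)
7. Feigenbaum, J., Kannan, S., McGregor, A., Suri, S., Zhang, J.: On graph problems in a semi-streaming model. Theor. Comput. Sci. **348**, 207–216 (2005)
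8. Im, S., Moseley, B.: General profit scheduling and the power of migration on heterogeneous machines. In: ACM Symposium on Parallelism in Algorithms and Architectures (2016)
9. Kalyanasundaram, B., Pruhs, K.: Speed is as powerful as clairvoyance. J. ACM **47**(4), 617–643 (2000)
10. Goemans, M.X., Queyranne, M., Schulz, A.S., Skutella, M., Wang, Y.: Single machine scheduling with release dates. SIAM J. Discrete Math. **15**(2), 165–192 (2002)
11. Lucier, B., Menache, I., Naor, J., Yaniv, J.: Efficient online scheduling for deadline-sensitive jobs. In: ACM Symposium on Parallelism in Algorithms and Architectures (2013)
12. Nguyen, K.T.: Lagrangian duality based algorithms in online scheduling. arXiv:1408.0965 (2014)
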